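# Rigidity of the approximate strong subdifferential calculus for convex set-valued mappings and applications to set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate strong subdifferential sum rule is known for cone-convex set-valued mappings with values in an order complete lattice. We determine which individual mappings $G$ keep this rule, against every convex second summand, when the order is not complete. The ordering cone is closed, pointed and normal with nonempty interior, and $G$ has minorized values and an epigraph with nonempty interior. For a finite-dimensional non-simplicial cone, these are exactly the everywhere defined mappings whose pointwise infimum exists and is affine modulo the simplicial summand of the cone. If moreover the domain space has dimension at least two, this conclusion already follows from the rule at one interior point and one strictly admissible $\varepsilon$, tested on continuous single-valued summands. Examples show that both restrictions on dimension are needed. We also give a criterion for infinite-dimensional ranges, and consequences for the composition rule and for approximate optimality conditions.

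**Keywords.** Approximate strong subdifferential, Convex set-valued mappings, Simplicial cones, Optimality conditions.

## 1 Introduction

Approximate strong subdifferentials provide affine certificates for nearly optimal points of vector problems, and their use rests on a sum rule. For single-valued convex operators, this rule goes back to Kutateladze [3] and Théra [2]. Echchaabaoui and Laghdir [1, Theorem 3.3] extended it to $K$-convex set-valued mappings $G,F:X\rightrightarrows Y$ in the form

$$\partial^s_\varepsilon(G+F)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\partial^s_{\varepsilon_1}G(\bar x,\bar u)+\partial^s_{\varepsilon_2}F(\bar x,\bar v).\tag{1.1}$$

They assume that $(Y,K)$ is a normal order complete lattice and that $G$ is connected at a point of $\operatorname{dom}F$. From (1.1) they deduce a composition rule and optimality conditions.

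In finite dimension, order completeness means that $K$ is simplicial, which excludes the usual semidefinite and Lorentz orders. This hypothesis cannot simply be dropped, since it is equivalent to the Hahn–Banach extension property (Bonnice and Silverman [5], To [6], Ioffe [7]). However, those theorems only produce *some* bad data. They leave room for an improvement of [1] in which the order is arbitrary and connectedness is replaced by a stronger hypothesis on $G$, such as smoothness, strong convexity or polyhedrality. For $\varepsilon=0$ such an improvement exists, because one differentiable summand suffices (Remark 3.1).

The objective of this article is to find the exact limit of such improvements. We fix a $K$-convex $G$ with minorized values and an epigraph with nonempty interior, and we ask when (1.1) holds for every $K$-convex $F$ whose domain meets $\operatorname{int}(\operatorname{dom}G)$.

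For a finite-dimensional non-simplicial cone, the answer is that $\inf G(x)$ must exist everywhere and be affine modulo the simplicial summand of $K$ (Theorem 3.2). When $\dim X\ge2$, a single point and a single $\varepsilon$ force this global conclusion. For instance, let $G$ be **any** nonaffine mapping from $\mathbb R^n$, $n\geq2$, into the symmetric matrices of order at least two, convex for the semidefinite order. Then for **every** $\bar x$ and **every** positive definite $\varepsilon$, formula (1.1) fails for some convex matrix polynomial $F$.

For ranges of arbitrary dimension, Theorem 3.1 gives a criterion in terms of the Dedekind completion. It shows that in $C[0,1]$, for example, only mappings with an affine infimum keep the rule.

A comparable passage from "some bad partner" to "every nontrivial partner" was made for tensor products of cones, from Namioka and Phelps [8] to Aubrun, Lami, Palazuelos and Plávala [9]. Those results concern pairs of cones rather than a prescribed convex mapping, and we do not use them.

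Section 2 fixes the notation and restates (1.1) as a separation property. Section 3 contains the classification, first for sums and then for compositions. Section 4 treats constrained problems.

## 2 Preliminaries

Let $X$ and $Y$ be nonzero real Hausdorff locally convex spaces. The space $Y$ is ordered by a closed, pointed, normal convex cone $K$ with nonempty interior, and we write $\le$ for the order. Fix $e\in\operatorname{int}K$. By normality, the topology of $Y$ is given by the norm $\|y\|=\inf\{s>0:-se\le y\le se\}$.

A mapping $G:X\rightrightarrows Y$ is *$K$-convex* if $\operatorname{epi}G=\{(x,y):y\in G(x)+K\}$ is convex. It is *connected* at $x_0$ if it has a selection near $x_0$ that is continuous at $x_0$. The indicator mapping $R_S$ equals $\{0\}$ on $S$ and $\emptyset$ elsewhere.

**Definition 2.1.** [1] For $(\bar x,\bar u)\in\operatorname{gr}G$ and $\varepsilon\in K$,
$$\partial^s_\varepsilon G(\bar x,\bar u)=\{T\in L(X,Y):T(x-\bar x)\le u-\bar u+\varepsilon\ \ \forall(x,u)\in\operatorname{gr}G\}.$$

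We put $U=\operatorname{int}(\operatorname{dom}G)$ and work under the condition

$$(\mathrm C)\qquad G\text{ is }K\text{-convex},\quad \operatorname{int}(\operatorname{epi}G)\ne\emptyset,\quad\text{every nonempty value of }G\text{ is minorized}.$$

Connectedness at one point implies the second requirement. The third only excludes a trivial case. Indeed, if some value is not minorized, then by convexity no value on $U$ is minorized, and both sides of (1.1) are empty whenever $\operatorname{dom}F$ meets $U$.

**Definition 2.2.** The pair $(G,F)$ *satisfies the sum rule* if (1.1) holds for all $\bar x$, all $\bar u\in G(\bar x)$, $\bar v\in F(\bar x)$ and all $\varepsilon\in K$. The mapping $G$ is *universal* if this is so for every $K$-convex $F:X\rightrightarrows Y$ with $\operatorname{dom}F\cap U\neq\emptyset$.

The inclusion $\supseteq$ in (1.1) always holds. The other inclusion is a separation property.

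**Lemma 2.1.** *Let $T\in L(X,Y)$ and $a(x)=\bar u+\bar v-\varepsilon+T(x-\bar x)$. Then $T$ belongs to the left side of (1.1) if and only if $a$ minorizes $G+F$. It belongs to the right side if and only if some continuous affine $\ell:X\to Y$ satisfies*
$$\ell(x)\le u\quad\forall(x,u)\in\operatorname{gr}G,\qquad a(x)-v\le\ell(x)\quad\forall(x,v)\in\operatorname{gr}F.$$

*Proof.* The first assertion is Definition 2.1. For the second, write $\ell(x)=\bar u-\varepsilon_1+T_1(x-\bar x)$ and $\varepsilon_2=\varepsilon-\varepsilon_1$. The two inequalities are then those defining $T_1\in\partial^s_{\varepsilon_1}G(\bar x,\bar u)$ and $T-T_1\in\partial^s_{\varepsilon_2}F(\bar x,\bar v)$. At $x=\bar x$ they give $\varepsilon_1,\varepsilon_2\in K$. □

Note that every continuous affine minorant of $G+F$ has the form $a$ for some $T$ and some $\varepsilon\in K$.

Being Archimedean and directed, $Y$ has a *Dedekind completion* $\hat Y$ [10]. This is an order complete vector lattice containing $Y$ as an ordered subspace, in which
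$$z=\sup\{y\in Y:y\le z\}=\inf\{y\in Y:y\ge z\}\qquad\forall z\in\hat Y.\tag{2.1}$$
Suprema and infima that exist in $Y$ are preserved in $\hat Y$. We norm $\hat Y$ by the same formula as $Y$. Under (C), define
$$g(x)=\inf G(x)\in\hat Y\cup\{+\infty\}.$$
The mapping $g$ is convex and bounded above near every point of $U$, hence continuous on $U$.

Let $\hat{\mathcal M}$ be the set of continuous affine $m:X\to\hat Y$ with $m\le g$, and let $\mathcal M$ consist of its $Y$-valued members. Comparable affine mappings have the same linear part. So each $m\in\hat{\mathcal M}$, with linear part $T$, lies below the maximal element $T+\inf_X(g-T)$ of $\hat{\mathcal M}$.

We use the Hahn–Banach–Kantorovich theorem [11]: a linear operator from a subspace into an order complete vector lattice, dominated by a sublinear operator, has a dominated linear extension. Part (i) of the next lemma is the classical sandwich theorem (see [4]).

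**Lemma 2.2.** *Assume* (C).

*(i) Let $C\subset X\times\hat Y$ be a convex set whose projection on $X$ meets $U$, and suppose that $z\le g(x)$ for all $(x,z)\in C$. Then some $m\in\hat{\mathcal M}$ satisfies $z\le m(x)$ for all $(x,z)\in C$. In particular, at each $c\in U$ there is a* tangent, *that is, an $m\in\hat{\mathcal M}$ with $m(c)=g(c)$.*

*(ii) Let $\bar x\in U$ and $y\in Y$. There are a neighbourhood $W$ of $\bar x$ and a continuous seminorm $p$ such that every $m\in\hat{\mathcal M}$ with $m(c)\ge y$ for some $c\in W$ satisfies $\|m(x)-m(x')\|\le p(x-x')$ on $X\times X$.*

*(iii) If $\dim Y<\infty$, the set $\{\ell\in\mathcal M:\ell(\bar x)\ge y\}$ is equicontinuous and compact for pointwise convergence.*

*Proof.* (i) The convex cone generated by $\operatorname{epi}g-C$ projects onto $X$, and it contains $(0,z)$ only if $z\ge0$. Hence its fibre over each $x$ has an infimum $s(x)\in\hat Y$, and $s$ is sublinear. Take a linear $T\le s$. Then $z-Tx'\le g(x)-Tx$ for all $x$ and all $(x',z)\in C$, so $m=T+\inf_X(g-T)$ satisfies the inequalities. It is bounded above on an open set, hence continuous.

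(ii) Choose a continuous seminorm $p_0$ and $M>0$ such that $y\ge-Me$ and $g(x)\le Me$ when $p_0(x-\bar x)\le2$. Take $W=\{c:p_0(c-\bar x)<1\}$ and $p=2Mp_0$.

(iii) This follows from (ii) and Tychonoff's theorem. □

**Definition 2.3.** A triple $(\bar x,\bar u,\varepsilon)$ is *strictly admissible* if $\bar x\in U$, $\bar u\in G(\bar x)$ and $G(\bar x)\subset\bar u-\varepsilon+\delta e+K$ for some $\delta>0$.

For a single-valued $G$, the last condition just says that $\varepsilon\in\operatorname{int}K$.

## 3 Rigidity of the strong subdifferential calculus rules

### 3.1 Addition

We first allow $Y$ to have any dimension. Let
$$J=\{a\in\hat Y:\ z\in Y\text{ whenever }z\in\hat Y\text{ and }|z|\le|a|\}.$$
By the Riesz decomposition property of $\hat Y$, this is the largest order ideal of $\hat Y$ contained in $Y$. It contains $e$ exactly when $Y$ is order complete. Consider the condition
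$$\operatorname{dom}G=X\quad\text{and}\quad g=\ell+j,\ \text{ with }\ell:X\to Y\text{ continuous affine and }j(X)\subset J.\tag{3.1}$$

**Lemma 3.1.** *Assume* (C) *and that $Y$ is not order complete. Suppose that $g(\bar x)\in Y$ for some $\bar x\in U$, and that every member of $\hat{\mathcal M}$ has a $Y$-valued linear part. Then (3.1) holds.*

*Proof.* Let $\ell$ be a tangent at $\bar x$, with linear part $T_0$. It is $Y$-valued. Let $m\in\hat{\mathcal M}$ have linear part $T$, and put $a=(T-T_0)x$ for some $x\in X$. We claim that $a\in J$.

Let $z\in\hat Y$ satisfy $-a^-\le z\le a^+$. The operator $sa\mapsto sz$ on $\mathbb Ra$ is dominated by $w\mapsto w^+$. It therefore extends to a linear $\theta:\hat Y\to\hat Y$ with $0\le\theta\le I$. Since $(I-\theta)\ell+\theta m\in\hat{\mathcal M}$, we get $T_0x+z\in Y$, so $z\in Y$. As $[-|a|,|a|]=2[-a^-,a^+]-a$, the claim follows.

If $U\ne X$, there are $\xi\in X^*\setminus\{0\}$ and $r\in\mathbb R$ with $\xi\le r$ on $\operatorname{dom}G$. The claim applied to $m=\ell+(\xi-r)e$ gives $e\in J$, a contradiction. So $U=X$. Finally, if $T$ is the linear part of a tangent at $x$, then
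$$0\le g(x)-\ell(x)\le(T-T_0)(x-\bar x)\in J.\qquad□$$

**Theorem 3.1.** *Assume* (C) *and that $Y$ is not order complete.*

*(i) $G$ is universal if and only if every maximal element of $\hat{\mathcal M}$ is $Y$-valued.*

*(ii) If $G$ is universal, then (3.1) holds.*

*(iii) If $J$ is a band of $\hat Y$, then (3.1) implies that $G$ is universal. This applies when $J=\{0\}$, and when every majorized upward directed subset of $Y$ has a supremum.*

*Proof.* (i) Suppose that the maximal elements are $Y$-valued, and let $a$ be a continuous affine minorant of $G+F$. Apply Lemma 2.2(i) to $C=\{(x,a(x)-v):(x,v)\in\operatorname{epi}F\}$, and increase the resulting minorant to a maximal one. Lemma 2.1 gives the sum rule.

Conversely, for $m\in\hat{\mathcal M}$ put
$$F_m(x)=\{v\in Y:v\ge-m(x)\}.\tag{3.2}$$
(Encoding a gap of the order by a set-valued mapping is in the spirit of [7].) The mapping $F_m$ is $K$-convex and has the continuous selection $x\mapsto\|m(x)\|e$. Moreover, $0$ minorizes $G+F_m$. If $G$ is universal, Lemma 2.1 and (2.1) give $\ell\in\mathcal M$ with $m\le\ell$. If $m$ is maximal, then $m=\ell$.

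(ii) Tangents are maximal, so (i) gives both hypotheses of Lemma 3.1.

(iii) Let $\Pi$ be the band projection with kernel $J$, and let $m$ be maximal. Since $\Pi g=\Pi\ell$, we have $m\le(I-\Pi)m+\Pi\ell\le g$. Hence $\Pi m=\Pi\ell$, so $m-\ell$ is $J$-valued and (i) applies.

Finally, each positive element of the band generated by $J$ is the supremum of a majorized upward directed subset of $J$. If such suprema exist in $Y$, this band lies in $Y$ and therefore equals $J$. □

When (3.1) fails, enlarging the tolerances on the right side of (1.1) does not help.

**Corollary 3.1.** *Assume* (C), *that $Y$ is not order complete, and that (3.1) fails. Let $(\bar x,\bar u,\varepsilon)$ be strictly admissible, with $g(\bar x)\in Y$. Then there are a $K$-convex $F$, connected at every point, and $\bar v\in F(\bar x)$ such that*
$$0\in\partial^s_\varepsilon(G+F)(\bar x,\bar u+\bar v)\qquad\text{and}\qquad\partial^s_\eta F(\bar x,\bar v)=\emptyset\quad\forall\eta\in K.$$

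*Proof.* By Lemma 3.1, some $m_1\in\hat{\mathcal M}$ has a linear part that is not $Y$-valued. Let $m_0$ be a tangent at $\bar x$. The linear part of $m_s=(1-s)m_0+sm_1$ is $Y$-valued for at most one $s$. Choose another $s>0$, so small that $m_s(\bar x)\ge\bar u-\varepsilon$. Lower $m_s$ by a constant to obtain $m$ with $m(\bar x)=\bar u-\varepsilon$.

Take $F=F_m$ and $\bar v=\varepsilon-\bar u$. The first assertion is immediate. An affine minorant of $F$ lies below $-m$ and so has the same linear part. Hence it cannot be $Y$-valued. □

**Example 3.1.** If $0\le a\in J$, then every subset of $Y$ that contains $0$ and is majorized by $a$ has a supremum in $Y$.

1) Let $Y=C[0,1]$. If $a\geq0$ and $a(t_0)>0$ with $0<t_0<1$, the set $\{y:0\le y\le a,\ y=0\text{ on }[t_0,1]\}$ has no supremum. So $J=\{0\}$.

2) Let $Y$ be the space of bounded self-adjoint operators on a complex Hilbert space of dimension at least two. Every nonzero $a\ge0$ majorizes an indefinite $y$, and $\{0,y\}$ has no supremum by Kadison's anti-lattice theorem [12]. Again $J=\{0\}$.

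In both cases, $G$ is universal exactly when $\inf G$ exists in $Y$ everywhere and is affine.

3) The band hypothesis in (iii) cannot be dropped. Let $Y$ be the space of convergent sequences, so that $\hat Y=\ell_\infty$ and $c_0\subset J$. Put $m_n(t)=t/n-2-(-1)^n$. The mapping $G(t)=\{(m_n(t)^+)_n\}$ is $c_0$-valued, so it satisfies (3.1). But $m=(m_n)_n$ is a maximal minorant that is not $Y$-valued.

The summand (3.2) is set-valued and may have no subgradients. Our main result is that, when $Y$ is finite-dimensional, very regular summands already force rigidity.

Let $\dim Y<\infty$, and let $E$ be the set of extreme points of $\{f\in K^*:f(e)=1\}$, where $K^*$ is the dual cone. Thus $y\in K$ if and only if $f(y)\ge0$ for all $f\in E$. Call $f\in E$ *free* if some $a_f\in Y$ satisfies $f(a_f)=1$ and $f'(a_f)=0$ for all $f'\in E\setminus\{f\}$. The free functionals are linearly independent. Put
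$$Py=y-\sum_{f\text{ free}}f(y)a_f,\qquad Y_0=\ker P,\qquad Y_1=P(Y).$$
Then $f(Py)=0$ for free $f$, and $f(Py)=f(y)$ for the other $f\in E$. So $Y$ is the ordered product of $Y_0$ and $Y_1$, and $K\cap Y_0$ is simplicial. We call it the *simplicial summand* of $K$.

The cone $K$ is simplicial exactly when every $f\in E$ is free. If $K$ is irreducible and $\dim Y\geq2$, then $P=I$. We have $\hat Y=Y_0\times\hat Y_1$, and we also write $P$ for the projection of $\hat Y$ onto $\hat Y_1$.

We need a classical property of extreme points (see [13]):
$$\inf\{f(a):a\in K,\ a\ge w\}=f(w)^+\qquad\forall f\in E,\ w\in Y.\tag{3.3}$$
Indeed, the left side is sublinear in $w$. Its linear minorants are the $\psi$ with $0\le\psi\le f$ on $K$, that is, the functionals $sf$ with $0\le s\le1$.

The heart of the argument is the following lemma in one variable.

**Lemma 3.2.** *Let $\dim Y<\infty$ and let $K$ be non-simplicial. Let $\varphi:\mathbb R\to\hat Y\cup\{+\infty\}$ be convex and finite near $0$, with $\varphi\ge0$, $\varphi(0)=0$ and $\|\varphi(t)\|=o(|t|)$ as $t\to0$. For $\eta\in K$ put*
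$$D^\pm(\eta)=\{v\in Y:tv\le\varphi(t)+\eta\ \text{ whenever }\pm t\ge0\},\qquad D(\eta)=D^+(\eta)\cap D^-(\eta).$$
*Suppose that there is $\delta>0$ such that, for all $\eta\in[0,\delta e]$,*
$$\alpha\in D^+(\eta),\quad\beta\in D^-(\eta),\quad\alpha\le\beta\quad\Longrightarrow\quad[\alpha,\beta]\cap D(\eta)\ne\emptyset.\tag{3.4}$$
*Then $\varphi$ is finite on $\mathbb R$ and $P\varphi=0$.*

*Proof.* Throughout, $\eta\in[0,\delta e]$. The set $D(\eta)$ is compact and convex, and it contains $0$.

*Step 1. For distinct $f,f'\in E$, some $v\in D(\eta)$ satisfies*
$$f(v)=\sup f(D^+(\eta)),\qquad f'(v)=\inf f'(D^-(\eta)).\tag{3.5}$$

Let $\alpha\in D^+(\eta)$, $\beta\in D^-(\eta)$ and $R=\|\alpha-\beta\|$. Choose $z\in Y$ with $f(z)=0$ and $f'(z)=1$. By (3.3), there are $a,b\in K$ with $a\ge Rz$ and $b\ge R(e-z)$ for which $f(a)$ and $f'(b)$ are arbitrarily small. We have
$$\alpha-a\in D^+(\eta),\qquad\beta+b\in D^-(\eta),\qquad\alpha-a\le\beta+b.$$
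By (3.4), some $v\in D(\eta)$ satisfies $f(v)\ge f(\alpha)-f(a)$ and $f'(v)\le f'(\beta)+f'(b)$. Compactness of $D(\eta)$ gives (3.5). In particular, for every $f\in E$,
$$\max f(D(\eta))=\sup f(D^+(\eta)),\qquad\min f(D(\eta))=\inf f(D^-(\eta)).\tag{3.6}$$

*Step 2. Put $\Delta(\eta)=D(\eta)-D(\eta)$ and $w_\eta(f)=\max f(\Delta(\eta))$. Then the set $N(\eta)=\{f\in E:w_\eta(f)>0\}$ is finite.*

Apply Step 1 to $(f,f')$ and to $(f',f)$, and subtract. This gives
$$z\in\Delta(\eta)\quad\text{with}\quad f(z)=w_\eta(f),\qquad f'(z)=-w_\eta(f').\tag{3.7}$$
Give the span of $\Delta(\eta)$ the norm with unit ball $\Delta(\eta)$. By (3.7), the functionals $f/w_\eta(f)$, $f\in N(\eta)$, restrict to unit vectors of the dual space at mutual distance $2$. A finite-dimensional space admits only finitely many such vectors.

*Step 3. With $N=N(\delta e)$, we have $N(\eta)=\{f\in N:f(\eta)>0\}$.*

Clearly $N(\eta)\subset N$. If $f(\eta)=0$ and $v\in D(\eta)$, then $tf(v)\le o(|t|)$, so $f(v)=0$. This proves one inclusion.

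Now let $f\in N$ with $f(\eta)>0$. Choose $v\in D(\delta e)$ with $f(v)\ne0$, and put $s=f(\eta)/\delta\in(0,1]$ and $t_0=\delta/\|v\|$. By (3.3), there is $a\in K$ with $\eta+a\ge f(\eta)e$ and $f(a)$ arbitrarily small. We have
$$\begin{aligned}tsv&\le\varphi(t)+f(\eta)e\le\varphi(t)+\eta+a&&\text{for all }t,\\ tsv&\le\frac{|t|}{t_0}f(\eta)e\le\frac{|t|}{t_0}(\eta+a)&&\text{for all }t.\end{aligned}$$
Use the first line when $|t|\ge t_0$ and the second when $|t|\le t_0$. In both cases $tsv-|t|a/t_0\le\varphi(t)+\eta$, so $sv\mp a/t_0\in D^\pm(\eta)$. By (3.6), the interval $f(D(\eta))$ contains $sf(v)\ne0$. It also contains $0$, so $f\in N(\eta)$.

*Step 4. Every $f\in N$ is free.*

Among the $k\in K$ with $f(k)>0$, choose one for which $\{f'\in N:f'(k)>0\}$ has the fewest elements. Rescale it so that $k\le\delta e$. By Step 3, this set is $N(k)$. Every element of $\Delta(k)$ is annihilated by $E\setminus N(k)$.

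Suppose that $N(k)$ contains some $f'\ne f$. By (3.7), there is $z\in\Delta(k)$ with $f(z)>0>f'(z)$. As $N(k)$ is finite, there is a largest $s>0$ for which all its members are nonnegative at $k+sz$, and one of them vanishes there. Then $k+sz\in K$ and $f(k+sz)>0$, which contradicts the choice of $k$. Hence $N(k)=\{f\}$. A suitable multiple of an element of $\Delta(k)$ now serves as $a_f$.

*Step 5. Conclusion.*

Let $f\in E$ be non-free. By Step 4 and (3.6), $f\le0$ on $D^+(\delta e)$ and $f\ge0$ on $D^-(\delta e)$.

Let $y\in Y$ satisfy $y\le\varphi(t_1)$, where $t_1>0$. Convexity gives $\varphi(t)\ge(t/t_1)y$ for $t\ge t_1$. If $0<s\le1$ and $s\|y\|\le\delta$, it follows that $sy/t_1\in D^+(\delta e)$. Thus $f(y)\le0$. The case $t_1<0$ is symmetric, and the case $t_1=0$ is clear.

So $Py\le0$ whenever $y\in Y$ and $y\le\varphi(t_1)$. A non-free $f$ exists, so $y=e$ is excluded and $\varphi(t_1)$ is finite. By (2.1), $P\varphi(t_1)\le0$. Since $\varphi\ge0$, we get $P\varphi(t_1)=0$. □

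We can now state the main result.

**Theorem 3.2.** *Let $\dim Y<\infty$, let $K$ be non-simplicial, and assume* (C). *The following are equivalent.*

*(a) $\operatorname{dom}G=X$, the infimum of each $G(x)$ exists in $Y$, and $x\mapsto P(\inf G(x))$ is affine.*

*(b) $G$ is universal.*

*(c) $(G,F)$ satisfies the sum rule for every continuous single-valued $K$-convex $F:X\to Y$.*

*If $\dim X\ge2$, they are also equivalent to each of the following.*

*(d) There is one strictly admissible triple $(\bar x,\bar u,\varepsilon)$ at which (1.1) holds for every continuous single-valued $K$-convex $F:X\to Y$.*

*(e) $(G,R_S)$ satisfies the sum rule for every closed triangle $S$ that meets $U$.*

*If $X=\mathbb R^n$, it suffices in (c) and (d) to take $F$ polynomial.*

*Proof.* Assume (a). If $m\in\hat{\mathcal M}$ is maximal, then $m=(I-P)m+Pg$, which is $Y$-valued. So (b) holds by Theorem 3.1(i). Clearly (b) implies (c), (d) and (e). It remains to deduce (a) from each of these three conditions.

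Fix a strictly admissible triple, taking the given one in case (d). Put $y_0=\bar u-\varepsilon$, choose $\delta>0$ with $y_0+3\delta e\le g(\bar x)$, and put $y_1=y_0+\delta e$. Take $W$ and $p$ from Lemma 2.2(ii) for $\bar x$ and $y_1$. When $X=\mathbb R^n$, we take $p$ to be a multiple of the $\ell_1$-norm. Choose an open neighbourhood $V\subset W\cap U$ of $\bar x$ such that
$$g(c)\ge y_1+\delta e,\qquad p(c-\bar x)\le\delta/2\qquad\forall c\in V.$$
Using a tangent at $c$, we obtain
$$g(c+x)\ge g(c)-p(x)e\qquad\forall c\in V,\ x\in X.\tag{3.8}$$

For $d\in X\setminus\{0\}$, put $V_d=V\setminus(\bar x+\mathbb Rd)$ in case (d), and $V_d=V$ otherwise. This set is open and dense in $V$.

*Step 1. Separation along segments.* We prove the following statement.

> (L) Let $c\in V_d$ and $r>0$, and let $y\ge y_1$ and $\alpha\le\beta$ in $Y$. Put $\gamma(t)=y+t^+\alpha-t^-\beta$. If $\gamma(t)\le g(c+td)$ for $|t|\le r$, then some $\ell\in\mathcal M$ satisfies $\gamma(t)\le\ell(c+td)$ for $|t|\le r$.

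The mapping $\gamma$ is concave. By Lemma 2.2, there is $m\in\hat{\mathcal M}$ with $\gamma(t)\le m(c+td)$ for $|t|\le r$, and $m$ is $p$-Lipschitz. Choose $\xi\in X^*$ with $\xi(d)=1$, put $R=\|\alpha\|+\|\beta\|+p(d)$, and define
$$h(c+x)=\gamma(\xi(x))-R\,(|\xi(x)|-r)^+e-p(x-\xi(x)d)\,e.$$
Then $h:X\to Y$ is continuous and concave, $h\le m\le g$, and $h(c+td)=\gamma(t)$ for $|t|\le r$.

In case (c), apply Lemma 2.1 with $F=-h$ and $a=0$.

In case (d), the vectors $d$ and $\bar x-c$ are independent. Choose $\xi$ so that also $\xi(\bar x-c)=0$, and choose $\zeta\in X^*$ with $\zeta(d)=0$ and $\zeta(\bar x-c)=1$. Then $h(\bar x)=y-p(\bar x-c)e\ge y_0+\frac\delta2e$. Hence
$$\tilde h(x)=h(x)-\zeta(x-c)^2\,(h(\bar x)-y_0)\tag{3.9}$$
is concave, lies below $g$, agrees with $h$ on $c+\mathbb Rd$, and satisfies $\tilde h(\bar x)=\bar u-\varepsilon$. For $F=-\tilde h$ and $T=0$, the mapping $a$ of Lemma 2.1 at the given triple is zero. That lemma yields $\ell\in\mathcal M$ with $\ell\ge\tilde h$.

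In case (e), choose $d'$ independent of $d$. For $s>0$, let $S_s$ be the triangle with vertices $c$ and $c\pm rd+sd'$. Let $a_s:X\to Y$ be continuous and affine, with values $y$ and $\gamma(\pm r)-sp(d')e$ at these vertices. Then $a_s\le m\le g$ on $S_s$. Lemma 2.1 gives $\ell_s\in\mathcal M$ with $\ell_s\ge a_s$ on $S_s$. By Lemma 2.2(iii), there is a cluster point $\ell$ as $s\downarrow0$. It satisfies $\ell(c+td)\ge\gamma(t)$ for $t=0,\pm r$, and therefore for $|t|\le r$.

Finally, suppose that $X=\mathbb R^n$ and that only polynomial summands are allowed. By our choice of $p$, the mapping $h$ is an affine mapping minus a finite sum $\sum_i|\lambda_i(x)|b_i$, with $\lambda_i$ real affine and $b_i\in K$.

There are convex real polynomials $q_k\ge|\cdot|$ converging pointwise to $|\cdot|$. To construct them, let $q$ be the even polynomial with $q(1)=q'(1)=1$ whose second derivative is a positive multiple of $(1-t^2/k^2)^{2j}$. It is convex with tangents $\pm t$ at $\pm1$, and it tends to $|t|$ uniformly on $[-k,k]$ as $j\to\infty$. Take $j$ large, depending on $k$.

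Replacing $|\cdot|$ by $q_k$ gives concave polynomial mappings $h_k\le h$ with $h_k\to h$ pointwise. For large $k$, the arguments for (c) and (d) apply to $h_k$, since (3.9) preserves polynomials. They give $\ell_k\in\mathcal M$ with $\ell_k\ge h_k$ on $c+\mathbb Rd$. A cluster point of $(\ell_k)$ proves (L).

*Step 2. We have $g(c)\in Y$ for $c\in V_d$.*

Consider the compact set
$$\Lambda=\{y\in Y:y_1+\tfrac\delta2e\le y\le g(c)\},$$
and let $y',y''\in\Lambda$. For small $r>0$, let $\gamma$ be affine with $\gamma(r)=y'-rp(d)e$ and $\gamma(-r)=y''-rp(d)e$. By (3.8), statement (L) applies. The resulting $\ell_r$ is $p$-Lipschitz, so
$$y'-2rp(d)e\le\ell_r(c)\le g(c),\qquad y''-2rp(d)e\le\ell_r(c).$$
A cluster point of $\ell_r(c)$ as $r\downarrow0$ is a common upper bound of $y'$ and $y''$ in $\Lambda$.

Being compact and directed, $\Lambda$ has a greatest element $y^*$, and $y^*\ge y_1+\delta e$. If $y\in Y$ and $y\le g(c)$, then $y^*+s(y-y^*)\in\Lambda$ for small $s>0$, so $y\le y^*$. By (2.1), $g(c)=y^*$.

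*Step 3. For a dense set of $c\in V$, the mapping $g$ is finite on $c+\mathbb Rd$ and $Pg$ is affine there.*

A $Y$-valued convex mapping on an open interval is differentiable outside a countable set. By Step 2, the points $c\in V_d$ for which $t\mapsto g(c+td)$ is differentiable at $0$ are therefore dense in $V$. Fix one of them.

By (L) with $y=g(c)$ and $\beta=-\alpha=p(d)e$, there is $\ell_0\in\mathcal M$ with $\ell_0(c)=g(c)$. Put $\varphi(t)=(g-\ell_0)(c+td)$. Then $\varphi\ge0$, $\varphi(0)=0$ and $\varphi'(0)=0$.

We check (3.4). Let $\eta,\alpha,\beta$ be as there. Statement (L) applies, for every $r$, to
$$\gamma(t)=\ell_0(c+td)-\eta+t^+\alpha-t^-\beta.$$
Let $r\to\infty$ and use Lemma 2.2(iii). We obtain $z,v\in Y$ with
$$-\eta+t^+\alpha-t^-\beta\le z+tv\le\varphi(t)\qquad\forall t\in\mathbb R.$$
Taking $t=0$ gives $z\ge-\eta$, so $v\in D(\eta)$. Letting $t\to\pm\infty$ gives $\alpha\le v\le\beta$. Lemma 3.2 now shows that $g$ is finite and $Pg=P\ell_0$ on $c+\mathbb Rd$.

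*Step 4. Conclusion.*

Let $m$ be a tangent at $\bar x$, and put $\psi=P(g-m)$ on $\operatorname{dom}G$. This mapping is convex, nonnegative and continuous at $\bar x$, and $\psi(\bar x)=0$. On each line from Step 3 it is affine and nonnegative, hence constant. For such a $c$ close to $\bar x$, write
$$\bar x+d=\tfrac12(c+2d)+\tfrac12(2\bar x-c).$$
It follows that $\bar x+d\in\operatorname{dom}G$ and
$$0\le\psi(\bar x+d)\le\tfrac12\psi(c)+\tfrac12\psi(2\bar x-c).$$
Letting $c\to\bar x$ gives $\psi(\bar x+d)=0$. Since $d$ was arbitrary, $\operatorname{dom}G=X$ and $Pg=Pm$ is affine. By Step 2, $Pg$ is $Y_1$-valued on a nonempty open set, hence everywhere. As $(I-P)g$ is $Y_0$-valued, (a) follows. □

**Corollary 3.2.** *Let $2\le\dim Y<\infty$ and let $K$ be irreducible. Let $G:\mathbb R^n\to Y$, $n\ge2$, be single-valued, $K$-convex and not affine. For every $\bar x\in\mathbb R^n$ and every $\varepsilon\in\operatorname{int}K$, there is a $K$-convex polynomial mapping $F$ for which (1.1) fails at $\bar x$ and $\varepsilon$.*

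*Proof.* Here $P=I$, so (a) fails. Hence the polynomial form of (d) fails at every strictly admissible triple. □

**Remark 3.1.** This phenomenon is specific to the approximate calculus. Suppose that $F:X\to Y$ is $K$-convex and has a Gâteaux derivative $F'(\bar x)\in L(X,Y)$. Let $T\in\partial_0^s(G+F)(\bar x,\bar u+F(\bar x))$ and $(x,u)\in\operatorname{gr}G$. Convexity gives
$$tT(x-\bar x)\le t(u-\bar u)+F(\bar x+t(x-\bar x))-F(\bar x)\qquad\text{for }0<t\le1.$$
Dividing by $t$ and letting $t\downarrow0$, we get $T-F'(\bar x)\in\partial^s_0G(\bar x,\bar u)$. Thus the pairs in Corollary 3.2 satisfy (1.1) with $\varepsilon=0$ at every point.

The next two examples show that the restrictions on dimension in Theorem 3.2 are needed.

**Example 3.2** (one-dimensional $X$). Let
$$Y=\{y\in\mathbb R^4:y_1+y_2=y_3+y_4\},\qquad K=Y\cap\mathbb R^4_+,\qquad e=(1,1,1,1),$$
and let $G(t)=\{|t|e\}$ on $X=\mathbb R$. No functional is free, so (a) fails. We show that (d) nevertheless holds at $(0,0,e)$, and that (e) holds with segments in place of triangles.

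For (d), let $h:\mathbb R\to Y$ be concave with $h(0)=-e$ and $h(t)\le|t|e$. By Lemma 2.1, it suffices to find $v\in Y$ with $h(t)\le tv\le|t|e$ for all $t$. Put
$$\rho_i=\sup_{t>0}\frac{h_i(t)}t\le1,\qquad\lambda_i=\inf_{t<0}\frac{h_i(t)}t\ge-1.$$
By concavity, $(h_i(t)+1)/t$ is nonincreasing on $(0,\infty)$ and is at most $\lambda_i$ there. So $\rho_i\le\lambda_i$. For $0<s\le t$,
$$\frac{h_1(s)}s+\frac{h_2(t)}t\le\frac{h_1(s)+h_2(s)+1}s=\frac{h_3(s)+1}s+\frac{h_4(s)}s\le\lambda_3+\rho_4.$$
Permuting coordinates and reflecting $t$, we obtain
$$\rho_1+\rho_2\le\min(\lambda_3+\rho_4,\rho_3+\lambda_4),\qquad\lambda_3+\lambda_4\ge\max(\rho_1+\lambda_2,\lambda_1+\rho_2).\tag{3.10}$$
We claim that
$$\max(\rho_1,-1)+\max(\rho_2,-1)\le\min(\lambda_3,1)+\min(\lambda_4,1).$$
If $\rho_1,\rho_2\ge-1$, this follows from the first part of (3.10) and $\rho_i\le\min(\lambda_i,1)$. If $\lambda_3,\lambda_4\le1$, it follows in the same way from the second part. In the remaining case, the left side is at most $0$ and the right side is at least $0$.

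The same inequality holds with $\{1,2\}$ and $\{3,4\}$ exchanged. Hence the nonempty intervals $I_i=[\rho_i,\lambda_i]\cap[-1,1]$ satisfy $(I_1+I_2)\cap(I_3+I_4)\ne\emptyset$, and this gives $v$.

For (e), let $h$ be affine with $h(t)\le|t|e$ on $[r,s]$. If $0\notin(r,s)$, one of the mappings $\pm te$ separates $h$ from $G$. Otherwise put $\rho=h(s)/s$ and $\lambda=h(r)/r$. These vectors lie in $Y$ and satisfy $\rho\le\lambda$, $\rho\le e$ and $\lambda\ge-e$. So (3.10) holds, and we conclude as before.

**Example 3.3** (infinite-dimensional $Y$). Let $Y=C[0,1]$ with $e=1$, and let $G(x)=\{|x|^2e\}$ on Euclidean $\mathbb R^n$. By Example 3.1, $G$ is not universal. Yet it satisfies (c).

Indeed, let $h:\mathbb R^n\to Y$ be continuous and concave with $h\le g$. Concavity gives $h(x)\le M(1+|x|)e$ for some $M$. So $x\mapsto|x|^2-h(x)(\omega)$ has a unique minimizer $x_\omega$. These minimizers are bounded, and by uniqueness they depend continuously on $\omega\in[0,1]$. The vector $2x_\omega$ is a supergradient of $h(\cdot)(\omega)$ at $x_\omega$. Therefore $\ell(x)(\omega)=2\langle x_\omega,x\rangle-|x_\omega|^2$ defines a $Y$-valued affine mapping with $h\le\ell\le g$.

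### 3.2 Composition

Let $Z\neq\{0\}$ be a Hausdorff locally convex space with a pointed convex cone $Q$. A mapping $G:Z\rightrightarrows Y$ is *$(Q,K)$-nondecreasing* if $G(z+q)\subset G(z)+K$ for all $z\in Z$ and $q\in Q$. For $\bar u\in F(\bar x)$, $\bar z\in H(\bar x)$ and $\bar v\in G(\bar z)$, the composition rule of [1, Theorem 3.4] reads

$$\partial^s_\varepsilon(F+G\circ H)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\\varepsilon_1+\varepsilon_2=\varepsilon}}\ \bigcup_{A\in\partial^s_{\varepsilon_2}G(\bar z,\bar v)}\partial^s_{\varepsilon_1}(F+A\circ H)(\bar x,\bar u+A\bar z).\tag{3.11}$$

The outer mappings that keep this rule are the ones classified above.

**Theorem 3.3.** *Let $G:Z\rightrightarrows Y$ be $(Q,K)$-nondecreasing and satisfy* (C). *Then $G$ is universal if and only if (3.11) holds, at all points and for all $\varepsilon\in K$, for every space $X$, every $K$-convex $F:X\rightrightarrows Y$ and every $Q$-convex $H:X\rightrightarrows Z$ such that $H(\operatorname{dom}F)$ meets $\operatorname{int}(\operatorname{dom}G)$.*

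*Proof.* When $X=Z$ and $H$ is the identity, (3.11) is (1.1). This proves one direction.

Conversely, let $G$ be universal. The inclusion $\supseteq$ in (3.11) follows by adding the defining inequalities. Let $B$ belong to the left side, and put
$$M(z)=\{u-B(x-\bar x):x\in X,\ u\in F(x),\ z\in H(x)+Q\}.$$
This mapping is $K$-convex, its domain meets $\operatorname{int}(\operatorname{dom}G)$, and $\bar u\in M(\bar z)$. Since $G$ is nondecreasing, $0\in\partial^s_\varepsilon(G+M)(\bar z,\bar v+\bar u)$.

The sum rule gives $\varepsilon_1+\varepsilon_2=\varepsilon$ and $A\in\partial^s_{\varepsilon_2}G(\bar z,\bar v)$ with $-A\in\partial^s_{\varepsilon_1}M(\bar z,\bar u)$. For $u\in F(x)$ and $z\in H(x)$, the last relation yields
$$B(x-\bar x)\le u+Az-(\bar u+A\bar z)+\varepsilon_1.$$
So $B$ belongs to the right side. □

## 4 Application to vector set optimization problems

In this section, $\dim Y<\infty$ and $K$ is not simplicial. For $F:X\rightrightarrows Y$ and a nonempty closed convex $S\subset X$, consider the problem
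$$(\mathrm P_S)\qquad\operatorname{Min}F(x),\quad x\in S.$$
A pair $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x\in S$ is a *strong $\varepsilon$-minimum* if $F(S)\subset\bar y-\varepsilon+K$. Put $N_\eta(\bar x,S)=\partial^s_\eta R_S(\bar x,0)$. For order complete lattices and under a qualification condition, [1, Theorem 4.1] characterizes strong $\varepsilon$-minima by
$$\exists\,\varepsilon_1,\varepsilon_2\in K,\quad\exists A\in\partial^s_{\varepsilon_1}F(\bar x,\bar y):\qquad\varepsilon_1+\varepsilon_2=\varepsilon,\quad-A\in N_{\varepsilon_2}(\bar x,S).\tag{4.1}$$
This condition is always sufficient. For our cones, no nontrivial constraint set makes it necessary for all objectives.

**Theorem 4.1.** *Suppose that $S$ is neither $X$ nor a single point. Then there are a continuous single-valued $K$-convex $F:X\to Y$, an $\varepsilon\in K$ and a strong $\varepsilon$-minimum of $(\mathrm P_S)$ at which (4.1) fails.*

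*Proof.* Suppose first that some $\zeta\in X^*$ is bounded above and nonconstant on $S$. The closure $I$ of $\zeta(S)$ is a proper interval with nonempty interior. So $R_I$ satisfies (C) but not (a).

By Theorem 3.2(c) and Lemma 2.1, after subtracting an affine mapping, there is a continuous $K$-convex $F_0:\mathbb R\to Y$ that is nonnegative on $I$ and has no affine minorant that is nonnegative on $I$. Take $F=F_0\circ\zeta$, any $\bar x\in S$, and $\varepsilon=\bar y=F(\bar x)$. This gives a strong $\varepsilon$-minimum.

If (4.1) held, then $\ell(x)=\bar y-\varepsilon_1+A(x-\bar x)$ would minorize $F$ and be nonnegative on $S$. The operator $A$ would be bounded above on $\ker\zeta$, hence zero there. So $\ell$ would factor through $\zeta$, contradicting the choice of $F_0$.

In the remaining case, every continuous functional that is bounded above on $S$ is constant on $S$. We may assume that $0\in S$. Since $S\ne X$, separation gives $\zeta\in X^*\setminus\{0\}$ vanishing on $S$. Choose $\xi\in X^*$ that does not vanish identically on $S$.

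A finite-dimensional closed pointed generating cone with the Riesz decomposition property is simplicial [14]. So there are $a,b\in K$ and $w\in[0,a+b]$ with $w\notin[0,a]+[0,b]$. Put
$$F=(\xi+\zeta)^+a+(\xi-\zeta)^+b-\xi w.$$
Then $(0,0)$ is a strong $0$-minimum. If (4.1) held, we would have $A\le F$ on $X$ and $A\ge0$ on $S$. The second inequality forces $A=0$ on $S$. As $\xi+\zeta$ and $\xi-\zeta$ are independent, the first gives
$$A+\xi w=(\xi+\zeta)w_1+(\xi-\zeta)w_2,\qquad w_1\in[0,a],\quad w_2\in[0,b].$$
Evaluating on $S$ gives $w=w_1+w_2$, a contradiction. □

The same obstruction affects the multiplier rule of [1, Theorem 4.2], whether or not Slater's condition holds.

**Corollary 4.1.** *Let $Q\subset Z$ be a closed convex cone and let $H:X\to Z$ be continuous and affine. Suppose that $S=\{x:H(x)\in-Q\}$ has at least two points and differs from $X$. Then there are a continuous $K$-convex $F:X\to Y$, an $\varepsilon\in K$ and a strong $\varepsilon$-minimum $(\bar x,\bar y)$ of $(\mathrm P_S)$ without approximate Lagrange multipliers. That is, there are no $A\in L(Z,Y)$ with $A(Q)\subset K$ and $\varepsilon_1,\varepsilon_2\in K$ with $\varepsilon_1+\varepsilon_2=\varepsilon$ such that*
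$$AH(\bar x)\in[-\varepsilon_2,0],\qquad0\in\partial^s_{\varepsilon_1}(F+A\circ H)(\bar x,\bar y+AH(\bar x)).$$

*Proof.* Take the data of Theorem 4.1, and let $H_0$ be the linear part of $H$. Such a multiplier would give $-AH_0\in\partial^s_{\varepsilon_1}F(\bar x,\bar y)$ and $AH_0\in N_{\varepsilon_2}(\bar x,S)$, which is (4.1). □

Finally, we fix the objective and let the constraint vary.

**Theorem 4.2.** *Let $\dim X\ge2$ and let $F:X\rightrightarrows Y$ satisfy* (C). *The following are equivalent.*

*(i) For every $T\in L(X,Y)$, every closed convex $S$ that meets $\operatorname{int}(\operatorname{dom}F)$ and every $\varepsilon\in K$, each strong $\varepsilon$-minimum of $F-T$ on $S$ satisfies (4.1) with $F-T$ in place of $F$.*

*(ii) $\operatorname{dom}F=X$, the infimum of each $F(x)$ exists in $Y$, and $x\mapsto P(\inf F(x))$ is affine.*

*Proof.* Let $\bar x\in S$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y-T\bar x)$ is a strong $\varepsilon$-minimum of $F-T$ on $S$ exactly when $T\in\partial^s_\varepsilon(F+R_S)(\bar x,\bar y)$. Condition (4.1) for $F-T$ says that $T$ lies in the right side of (1.1) for the pair $(F,R_S)$. So (i) is the sum rule for all these pairs. It follows from (b) and implies (e) in Theorem 3.2, which proves the equivalence. □

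**Tab. 1: Notation**

| Symbol | Meaning |
|---|---|
| $U$ | Interior of $\operatorname{dom}G$ |
| $\hat Y$ | Dedekind completion of $Y$ |
| $g$ | Pointwise infimum of $G$ in $\hat Y$ |
| $\mathcal M$, $\hat{\mathcal M}$ | Continuous affine minorants of $g$ with values in $Y$, in $\hat Y$ |
| $J$ | Largest order ideal of $\hat Y$ contained in $Y$ |
| $E$ | Normalized extreme functionals of $K^*$ |
| $P$ | Projection that removes the simplicial summand of $K$ |
| $R_S$ | Set-valued indicator mapping of $S$ |
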